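# Multifractal states in the diluted Rosenzweig–Porter model: exact spectrum beyond the golden rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sites with independent energies, uniform in $(-W/2,W/2)$, and standard Gaussian hopping along an Erdős–Rényi graph of mean degree $K=N^{1/\ell+o(1)}$, where $1<\ell<\infty$. For disorder $W$ of order $K\ln K$ we determine the fractal dimension $D$ of the eigenstates exactly, in terms of the largest eigenvalue of an elementary integral operator. Whenever $D>0$ we prove three statements. With overwhelming probability, every bulk eigenstate obeys $|\psi(i)|^2\le N^{-D+o(1)}$. All but a vanishing fraction of the eigenstates have the singularity spectrum $f(\alpha)=(\alpha+D)/2$ on $[D,2-D]$. At a broadening slightly above the level spacing, the typical bulk local density of states is $N^{D-1+o(1)}$ in units of $1/W$.

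## I. Introduction

An eigenstate of a disordered system may occupy a growing number $N^D$ of sites and still miss almost all of them. Such non-ergodic extended states matter for many-body localization, where the sites are configurations in Fock space and the connectivity grows with the system [1]. They are usually discussed in two one-particle settings: the fully connected Rosenzweig–Porter (RP) matrix, and tree-like graphs of fixed connectivity $K$.

Altshuler, Ioffe and Kravtsov [2,3] treat both settings by one rule. They compute the rate $\Lambda$ at which $\operatorname{Im}G$ grows under the cavity recursion [4], stop the recursion when the first loop closes, and obtain $D=\Lambda/\ln K$. Their argument for this rule on graphs with loops is that it reproduces the known RP dimension. However, the RP matrix has $K=N$, so it cannot distinguish $\ln K$ from $\ln N$. This raises a question: *what are the fractal dimensions when $K$ is a smaller power of $N$?*

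For the RP matrix, $f(\alpha)$ was found in Ref. [5], and non-ergodic delocalization was proved in Refs. [6,7]. There the level width is self-averaging and is given by the golden rule. A diluted matrix has a further range of disorder, $W\sim K\ln K$, in which a typical site has no resonant neighbor and the golden rule fails. For large fixed $K$, the mobility edge in this range has been located rigorously on trees [8,9] and on random regular graphs [10]. Herre, Karcher, Tikhonov and Mirlin [11] estimated the inverse participation ratio there by non-rigorous methods. To our knowledge, no published work proves the value of a fractal dimension in this range.

In this paper we determine the fractal dimensions of all positive orders for $W\sim K\ln K$ and $K$ a power of $N$. We work directly on the finite graph, which has many short loops. The lower bounds use resonances created by tuning site energies, an idea due to Aizenman and Warzel [12]. We combine it with the permutation symmetry of the ensemble, which yields estimates that fail with probability smaller than any power of $N$.

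## II. The model

We study the real symmetric matrix

$$H=\sum_i V_i\,|i\rangle\langle i|+\sum_{i\ne j}t_{ij}\,|i\rangle\langle j|,\qquad t_{ij}=t_{ji}=\chi_{ij}h_{ij}. \tag{1}$$

Here $V_i$ is uniform in $(-W/2,W/2)$, $h_{ij}$ is standard Gaussian, and $\chi_{ij}\in\{0,1\}$ equals $1$ with probability $p=K/N$. These variables are independent up to symmetry. With $\bar h=\mathbb E|h_{ij}|=\sqrt{2/\pi}$, we assume throughout that

$$\frac{\ln N}{\ln K}\to\ell\in(1,\infty),\qquad \frac{W}{\bar hK\ln K}\to w\in(0,\infty). \tag{2}$$

The mean level spacing is $\delta=W/N=K^{1-\ell+o(1)}$, and $p\le\delta$ for large $N$. For a fixed small $\sigma>0$, the *bulk* is the interval $|E|\le(\frac12-\sigma)W$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. Positive constants $c,C$ may depend on fixed parameters. They do not depend on $N$, on the energy, or on the scales $\eta$ and $Y$ introduced below. We always take $N$ large.

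## III. The fractal dimension $D$ and the spectrum $f(\alpha)$

For $b\ge0$, let $T_b$ be the operator on $L^2(0,\infty)$ with kernel

$$T_b(a,a')=2\cdot\mathbf 1\{|a-a'|\le1,\ a+a'\le b\}, \tag{3}$$

and let $\mu(b)$ be its largest eigenvalue. Appendix A shows that $\mu$ is continuous, increases strictly from $0$ to $4$, and equals $4b/\pi$ for $b\le1$. For $w<\mu(\ell-1)$, define $b_w$ and $D$ by

$$\mu(b_w)=w,\qquad D=1-\frac{1+b_w}{\ell}. \tag{4}$$

Then $0<D<1-1/\ell$.

**Theorem.** *Assume Eqs. (1), (2) and $w<\mu(\ell-1)$. Fix $\epsilon>0$.*

*(i) W.o.p., every normalized eigenvector with energy in the bulk satisfies*

$$\max_i|\psi(i)|^2\le N^{-D+\epsilon}.$$

*(ii) Put $f(\alpha)=\min\{1,(\alpha+D)/2\}$. Apart from an expected fraction $o(1)$, the normalized eigenvectors satisfy*

$$N^{f(\alpha)-\epsilon}\le\#\{i:|\psi(i)|^2\ge N^{-\alpha}\}\le N^{f(\alpha)+\epsilon}\qquad\text{for all }\alpha\ge D+\epsilon.$$

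*(iii) Let $E$ lie in the bulk and $N^\epsilon\delta\le\eta\le1$. For a given site $i$, put $\bar\rho=(W/\pi)\operatorname{Im}(H-E-i\eta)^{-1}_{ii}$. Then*

$$\bar\rho=N^{o(1)}\max\{\eta/W,\ N^{D-1}\},$$

*where $o(1)$ tends to zero in probability.*

By (i) and (ii), a typical eigenvector has the moments

$$\sum_i|\psi(i)|^{2q}=N^{-\tau(q)+o(1)},\qquad \tau(q)=\begin{cases}(2-D)q-1,&0<q\le\frac12,\\ D(q-1),&q\ge\frac12.\end{cases} \tag{5}$$

In particular, the exponent in (i) is optimal. For $w\le4/\pi$, which always holds if $\ell\le2$, the number of occupied sites is

$$N^D=N^{o(1)}\,\frac NK\,\exp\Big(-\frac{\pi W}{4\bar hK}\Big). \tag{6}$$

The condition on $w$ cannot be relaxed. If $w\ge\mu(\ell-1)$, all but a vanishing fraction of the eigenvectors have $\max_i|\psi(i)|^2=N^{-o(1)}$, as shown in Sec. VIII.

The kernel (3) has a simple interpretation. Suppose the typical level width is $K^{-b}$, and write the width of a site on a resonant path as $K^{2a-b}$. One hop changes $a$ by at most $1$. The path is lost in the background when $a<0$. Finally, $a+a'\le b$ because a resonance cannot be sharper than the width of its own site.

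## IV. Cavity equations on a finite graph

Let $H_n$ be the matrix (1) on $n\le 2N$ sites, with $p$ and $W$ unchanged. For $z=E+i\eta$ put $G=(H_n-z)^{-1}$ and $\rho_v=\operatorname{Im}G_{vv}=\eta\|Ge_v\|^2$, where $e_v$ is a basis vector.

A *probe* is a vector $t$ with independent entries $t_v=\chi_vh_v$, independent of $H_n$. It lists the hopping amplitudes of a new site. We write $\mathbb P_t$ and $\mathbb E_t$ for averages over independent probes at fixed $H_n$. Define the self-energy and the *width*

$$\Sigma(t,t')=t^TGt',\qquad y(t)=\eta+\operatorname{Im}\Sigma(t,t)=\eta(1+\|Gt\|^2),$$

and abbreviate $y=y(t)$, $y'=y(t')$.

Attach a site $x$ with energy $V$ and probe $t'$, and mark quantities of the enlarged matrix by a tilde. The Schur complement formula gives

$$g:=\tilde G_{xx}=\frac1{u-iy'},\qquad u=V-E-\operatorname{Re}\Sigma(t',t'),\qquad \tilde\rho_x=y'|g|^2. \tag{7}$$

For $t$ supported on the old sites, it also gives

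$$\tilde Ge_x=g\,(e_x-Gt'),\qquad \tilde Gt=Gt-\Sigma(t,t')\,\tilde Ge_x. \tag{8}$$

Hence, for two such vectors $t,s$,

$$\Big|\sqrt{\tilde y(t)}-\sqrt{y(t)}\Big|\le|\Sigma(t,t')|\sqrt{\tilde\rho_x},\qquad \tilde\Sigma(t,s)=\Sigma(t,s)+g\,\Sigma(t,t')\Sigma(t',s). \tag{9}$$

At fixed $t'$ we have

$$\mathbb E_t|\Sigma(t,t')|^2=p\|Gt'\|^2\le py'/\eta. \tag{10}$$

We use the generalized Minami estimate [13], which holds for any fixed hopping matrix. It says that the number $\mathcal N_I$ of eigenvalues in an interval $I$ obeys

$$\mathbb E\,\mathcal N_I(\mathcal N_I-1)\cdots(\mathcal N_I-m+1)\le(n|I|/W)^m,\qquad m\ge1. \tag{11}$$

Suppose $K^\epsilon\delta\le\eta\le1$. By Eq. (11), an interval of length $\eta$ contains at most $10\eta/\delta$ eigenvalues w.o.p. Summing over such intervals within distance $W$ of $E$, and bounding the remaining eigenvalues trivially, gives $\operatorname{Tr}|G|\le C\ln K/\delta$. Thus, w.o.p.,

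$$\mathbb E_t|\Sigma(t,t)|\le p\operatorname{Tr}|G|\le C_0. \tag{12}$$

A matrix satisfying Eq. (12) will be called *regular*.

## V. Upper bound on the width

**Proposition 1.** *Let $\mu(b)<w$, $K^{-b}\le Y\le1$ and $\delta\le\eta\le Y$. For all real $E$ and $n\le N$,*

$$\mathbb E\sqrt y\le C\sqrt Y,\qquad K\,\mathbb E\sqrt{\rho_v}\le C\sqrt Y.$$

*Proof.* Choose $w'\in(\mu(b),w)$. Appendix A provides a Lipschitz function $\varphi$ with $1\le\varphi\le C$ and $T_b\varphi\le w'\varphi$. Extend it by $\varphi(0)$ to negative arguments, and set

$$F(r)=r\,\varphi\big(\log_K(r/\sqrt Y)\big).$$

*Average over one site energy.* Consider a site with self-energy $\Sigma$ and width $y=r^2$, so that $\rho=r^2|g|^2$. Let $\mathcal E$ be the event $|z+\Sigma|\le W$. We claim that

$$K\,\mathbb E_V\min(\rho,Y)\le o(1)\,r\sqrt Y, \tag{13}$$

$$K\,\mathbb E_V\sqrt\rho\le Cr\mathbf 1_{\mathcal E}+o(1)\,r, \tag{14}$$

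$$\bar hK\,\mathbb E_V\big[F(\sqrt\rho);\ \rho>Y,\ |g|\le W\ln K\big]\le\frac{w'}wF(r)\mathbf 1_{\mathcal E}+o(1)\,r+C\sqrt Y. \tag{15}$$

Equation (13) follows from $\int\min(r^2/u^2,Y)\,du=4r\sqrt Y$ and $K/W\to0$. For Eq. (14), use $|g|\le2/W$ outside $\mathcal E$ and $\mathbb E_V|g|\le C\ln N/W$ on $\mathcal E$.

Equation (15) follows from Eq. (14) unless $\mathcal E$ holds and $r\ge\sqrt Y$. In that case put

$$s=1/|g|,\qquad a=\log_K(r/\sqrt Y),\qquad a'=a-\log_Ks.$$

The conditions $\rho>Y$, $s\ge y$ and $(W\ln K)^{-1}\le s\le2W$ imply, respectively,

$$a'>0,\qquad a+a'\le b,\qquad |a-a'|\le1+o(1).$$

Counting both signs of $u$, the measure $|g|\,du$ becomes $2\,ds/\sqrt{s^2-y^2}$. On $s\ge y$ it exceeds $2\,ds/s$ by the total mass $2\ln2$. The expectation in Eq. (15) is therefore at most $(r\ln K/W)\,[T_b\varphi(a)+o(1)]$, which proves the claim.

*Average over the probe.* For a probe of $H_n$ define

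$$A_n=\mathbb E[F(r);\mathcal E],\qquad B_n=\mathbb E\Big(Y+\sum_v\chi_v\rho_v\Big)^{1/2}.$$

Since $\mathbb E[y\mid H_n,\chi]=\eta+\sum_v\chi_v\rho_v$, we have $\mathbb Er\le B_n$. Each site of $H_n$ is attached by a probe to a copy of $H_{n-1}$. Hence Eq. (13) and Jensen's inequality give

$$\mathbb ER_0\le\sqrt Y+o(1)B_{n-1},\qquad R_0^2:=Y+\sum_{v:\,\rho_v\le Y}t_v^2\rho_v.$$

The same bound holds with $\chi_v$ in place of $t_v^2$. Together with Eq. (14), it yields

$$B_n\le\sqrt Y+CA_{n-1}+o(1)B_{n-1}. \tag{16}$$

To bound $A_n$, suppose first that some $v$ with $\chi_v=1$ has $|G_{vv}|>W\ln K$. The quantity $z+\Sigma$ is a quadratic polynomial in $h_v$ with leading coefficient $G_{vv}$. So $\mathcal E$ forces $h_v$ to lie within $(\ln K)^{-1/2}$ of one of its two roots, which has conditional probability $o(1)$. By the Cauchy–Schwarz inequality at fixed $H_n$ and $\chi$, this case contributes $o(1)B_n$.

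In the remaining case put $R^2=Y+\sum_vt_v^2\rho_v$. The Lipschitz property and the inequality $x|\ln x|\le1+x^2$ give

$$F(r)\le\frac rRF(R)+\frac C{\ln K}\Big(R+\frac{r^2}R\Big).$$

The average of $r^2$ over the signs of the $h_v$ is at most $R^2$. So the same average of $F(r)$ is at most $(1+o(1))F(R)$. Since $F(r)/r^2$ is decreasing,

$$F(R)\le F(R_0)+\sum_{v:\,\rho_v>Y}F(|t_v|\sqrt{\rho_v}).$$

Also $\mathbb EF(|h_v|r)\le(\bar h+o(1))F(r)$ uniformly in $r$. Equation (15) now gives

$$A_n\le\Big(\frac{w'}w+o(1)\Big)A_{n-1}+o(1)(B_{n-1}+B_n)+C\sqrt Y. \tag{17}$$

All these quantities are finite, and $A_0,B_0\le C\sqrt Y$. Taking maxima over $n\le N$ in Eqs. (16) and (17) gives $A_n,B_n\le C\sqrt Y$. This is the first assertion, and the second follows from Eq. (14). ∎

## VI. The width has a single scale

In this section $E$ lies in the bulk, $n=N+O(1)$, and

$$K^{70\epsilon}\delta\le\eta\le1 \tag{18}$$

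for a fixed small $\epsilon>0$. Define

$$\Phi(Y)=p\sum_v\min(1,\rho_v/Y).$$

Let $Y_H$ be the smallest integer power of $2$ with $\Phi(Y_H)\le K^\epsilon$.

**Proposition 2.** *W.o.p., $H_n$ is regular and has the following properties:*

*(a) $\mathbb P_t(y>K^{6\epsilon}Y_H)\le K^{-\epsilon/2}$;*

*(b) $\mathbb P_t(|\Sigma(t,t')|>K^{6\epsilon}Y_H)\le3K^{-\epsilon/2}$;*

*(c) $\mathbb P_t(y<Y_H)=O(N^{-A})$ for every $A$.*

The proof rests on two lemmas with a common mechanism. We show that a bad event for $H_n$ is less likely, by a fixed power of $K$, than a slightly weaker bad event for $H_{n+1}$. Repeating the step any fixed number of times makes its probability smaller than any power of $N$.

**Lemma 1.** *Let $\kappa$ be a fixed multiple of $K^{-14\epsilon}$. For each deterministic $Y>0$, w.o.p.,*

$$\mathbb P_t\big(y,y'\le Y,\ |\Sigma(t,t')|\ge\kappa Y\big)\le\kappa.$$

*Proof.* Let $\mathcal B(Y,\kappa)$ be the set of matrices violating this bound, and let $H_n\in\mathcal B(Y,\kappa)$ be regular. Put $X=|\Sigma(t,t')|\mathbf 1\{y\le Y\}$. With probability at least $\kappa/4$, the probe $t'$ satisfies

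$$y'\le Y,\qquad|\Sigma(t',t')|\le\sqrt K,\qquad\mathbb P_t(X\ge\kappa Y\mid t')\ge\kappa/2.$$

Fix such a $t'$. Let $\xi$ be the largest number with $\mathbb P_t(X\ge\xi)\ge\kappa/8$. Then $\xi\ge\kappa Y$ and $\mathbb P_t(X>\xi)\le\kappa/8$. Equation (10) gives $\xi^2\le8pY/(\kappa\eta)$. Consequently $\Delta=2\xi^2/(\kappa^2Y)$ satisfies

$$2Y\le\Delta\le1,\qquad\xi/\Delta\le\kappa/2.$$

Attach a site $x$ through $t'$ with $u\in[\Delta,2\Delta]$. This has probability $\Delta/W$ and gives $1/(3\Delta)\le|g|\le1/\Delta$.

Consider probes with $t_x=0$, $y\le Y$ and $X\le\xi$. By Eq. (9), their new widths are at most $2Y$, and the self-energy between two of them changes by at most $\kappa Y/2$. The restriction $X\le\xi$ removes probability at most $\kappa/4$ from the pairs. Hence $H_{n+1}\in\mathcal B':=\mathcal B(2Y,\kappa/4)$.

For a probe $t$ of $H_{n+1}$, the numbers $P_v=\eta|(\tilde Gt)_v|^2/\tilde y$ sum to at most $1$. If $t_x=0$ and $X\ge\xi$, Eqs. (8) and (9) give

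$$P_x\ge\frac\eta{2Y}\,\frac{X^2|g|^2}{1+X^2|g|^2}\ge\frac{\eta\xi^2}{36Y\Delta^2}=\frac{\eta\kappa^2}{72\Delta}.$$

The set $\mathcal B'$ is invariant under permutations of the sites. Therefore

$$\frac{\mathbb P(H_{n+1}\in\mathcal B')}{n+1}\ge\mathbb E[P_x;\mathcal B']\ge c\,\kappa^4\frac\eta W\,\mathbb P\big(H_n\in\mathcal B(Y,\kappa),\ H_n\text{ regular}\big).$$

By Eq. (18), $\kappa^4\eta/\delta\ge cK^{14\epsilon}$. Iteration proves the lemma. ∎

**Lemma 2.** *Fix $L\ge2$. For each deterministic $Y>0$, w.o.p. the following two conditions do not both hold:*

$$\Phi(Y)\le LK^\epsilon,\qquad\mathbb P_t\big(K^{6\epsilon}/L\le y/Y\le LK^{6\epsilon}\big)\ge K^{-\epsilon}/L.$$

*Proof.* Let $\mathcal C(L)$ be the set where both hold, and let $H_n\in\mathcal C(L)$ be regular. With probability at least $K^{-\epsilon}/(2L)$, a probe $t'$ has its width in the stated window and satisfies $|\Sigma(t',t')|\le K^{2\epsilon}$. Then $y'\le2K^{2\epsilon}$ and $py'/\eta\le K^{-2\epsilon}$.

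Put $\Delta=\sqrt{y'/Y}$, which is of order $K^{3\epsilon}$. Attach $x$ through $t'$ with $u\in[\Delta,2\Delta]$. Then $Y/5\le\tilde\rho_x\le Y$.

Equation (8) gives $\tilde\rho_v\le2\rho_v+2|(Gt')_v|^2Y$ at the old sites, so

$$\tilde\Phi(Y)\le2\Phi(Y)+2py'/\eta+p\le4LK^\epsilon.$$

By Eqs. (9) and (10), the value of $\sqrt y$ for a probe with $t_x=0$ changes by at most $\sqrt Y$, except with probability $K^{-2\epsilon}$. Thus $H_{n+1}\in\mathcal C(4L)$. Permutation symmetry now gives

$$\frac{4LK^\epsilon}{p(n+1)}\,\mathbb P\big(H_{n+1}\in\mathcal C(4L)\big)\ge\mathbb E\big[\min(1,\tilde\rho_x/Y);\mathcal C(4L)\big]\ge\frac{cK^{2\epsilon}}W\,\mathbb P\big(H_n\in\mathcal C(L),\ H_n\text{ regular}\big).$$

Each step gains a factor $cK^\epsilon/\ln K$, and iteration proves the lemma. ∎

*Proof of Proposition 2.* Apply Lemma 2 with $L=2$ to the $O(\ln K)$ powers of $2$ in $[K^{-7\epsilon}\eta,1]$. If one of them, $Y$, satisfies $\Phi(Y)\le K^\epsilon$, then so do all larger ones. Sum over their windows, and use regularity for $y>K^{6\epsilon}$. This gives $\mathbb P_t(y>K^{6\epsilon}Y)\le K^{-\epsilon/2}$.

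For the smallest of these powers that bound is impossible, because $y\ge\eta$. Also $\Phi(1)\le C_0$. Hence $Y_H$ is one of the powers considered, and (a) follows. Lemma 1, applied at the corresponding scales $K^{6\epsilon}Y$ with $\kappa=K^{-14\epsilon}$, then gives (b).

For (c), write $Y=Y_H$ and introduce the real vectors

$$s_v=(\operatorname{Im}G)^{1/2}e_v,\qquad S=\sum_vt_vs_v,\qquad\bar S=S\,\mathbf 1\{y\le K^{6\epsilon}Y\}.$$

Then $\|S\|^2=y-\eta$ and $\langle S,S'\rangle=\operatorname{Im}\Sigma(t,t')$. The operator norm is bounded by the Hilbert–Schmidt norm, so Lemma 1 gives

$$\|\mathbb E_t\bar S\bar S^T\|^2\le\mathbb E_t\langle\bar S,\bar S'\rangle^2\le2\kappa K^{12\epsilon}Y^2=o(Y^2).$$

With (a), this shows that $\langle\omega,S\rangle/\sqrt Y\to0$ in probability, uniformly over unit vectors $\omega$. On the other hand,

$$\mathbb E_t\cos\frac{\langle\omega,S\rangle}{\sqrt Y}=\prod_v\Big[1-p+p\,\mathrm e^{-\langle\omega,s_v\rangle^2/2Y}\Big]\le\exp\Big[-\frac p4\sum_v\min\Big(1,\frac{\langle\omega,s_v\rangle^2}Y\Big)\Big].$$

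Hence $p\sum_v\min(1,\langle\omega,s_v\rangle^2/Y)\le1$ for every $\omega$. The matrix

$$M=\sum_v\chi_v\,\frac{s_vs_v^T}{\max(Y,\rho_v)}$$

therefore has $\|\mathbb E_tM\|\le1$. By minimality of $Y_H$, it also has $\mathbb E_t\operatorname{Tr}M=\Phi(Y)\ge K^\epsilon/2$.

Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $1$, whose mean has norm at most $1$. The matrix Chernoff bound [14] states that its norm exceeds $x\ge3$ with probability at most $n(\mathrm e/x)^x$. This and the scalar Chernoff bound give $\|M\|\le\ln^2K$ and $\operatorname{Tr}M\ge K^\epsilon/4$ w.o.p.

Given $\chi$, the vector $S$ is a centered Gaussian with covariance at least $YM$. Therefore

$$\mathbb P_t(\|S\|^2\le Y\mid\chi)\le2\det(1+M)^{-1/2}\le2\exp\Big[-\frac{\operatorname{Tr}M}{2(1+\|M\|)}\Big].$$

This proves (c). ∎

## VII. Resonant paths and the lower bound on the width

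**Proposition 3.** *Let $\mu(b)>w$, and let $\epsilon>0$ be sufficiently small. For $E$ in the bulk and $\eta$ as in Eq. (18), a probe of $H_{N-1}$ has $y\ge K^{-b}$ w.o.p.*

*Proof.* Put $n=N-1$. Let $\mathcal A$ be the event that $H_n$ has the properties in Proposition 2 and $Y_H\le K^{-b}$. By property (c), it suffices to show that $\mathbb P(\mathcal A)$ is smaller than any power of $N$.

*A rule that selects at most one path.* Let $k=\lceil\ln^2K\rceil$, and enlarge $H_n$ to $H_{n+k+1}$ by adding sites $x_1,\dots,x_{k+1}$. Start from $v_{k+1}=x_{k+1}$. Given $v_{k+1},\dots,v_{j+1}$, delete these sites, and let $G'$ be the resolvent of the remaining matrix. Choose $v_j$ as the remaining site with the largest *score*

$$|t_{v_{j+1}v}|\,\sqrt\eta\,\|G'e_v\|.$$

Stop if there is a tie. The possible sequences $(v_k,\dots,v_1)$ are mutually exclusive and equally likely, and there are at least $n^k$ of them. Thus

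$$\mathbb P(v_j=x_j\text{ for all }j)\le n^{-k}. \tag{19}$$

We now construct an event on which the rule selects exactly this path.

*Conditions on the probes.* Fix $H_n\in\mathcal A$, and write $Y=Y_H$ and $Y_1=K^{6\epsilon}Y$. Let $t^i$ be the probe joining $x_i$ to $H_n$, and put $\Sigma_{ij}=\Sigma(t^i,t^j)$. For all $i\ne j$, require

$$Y\le y(t^i)\le Y_1,\qquad|\Sigma_{ii}|\le\sqrt K,\qquad|\Sigma_{ij}|\le Y_1,$$

$$\max_v(t^i_v)^2\rho_v\le Y_1,\qquad\max_v|t^i_v(Gt^j)_v|\le Y_1. \tag{20}$$

Proposition 2 controls the first line. For the second we also use Lévy's inequality [15], which states that $\mathbb P(\max_v\|X_v\|>x)\le2\,\mathbb P(\|\sum_vX_v\|>x)$ for independent symmetric vectors. All the conditions hold with probability at least $1-Ck^2K^{-\epsilon/2}\ge\frac12$.

*Conditions on the path.* Require that the bonds among the new sites be exactly $(x_j,x_{j+1})$, with amplitudes satisfying $1/\ln K\le|h_j|\le\ln K$. Let $J_j$ be the real tridiagonal $j\times j$ matrix with diagonal entries $u_i=V_{x_i}-E-\operatorname{Re}\Sigma_{ii}$ and off-diagonal entries $h_i$. Set $\Gamma_1=1/u_1$ and

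$$\Gamma_j=(J_j^{-1})_{jj}=\frac1{u_j-h_{j-1}^2\Gamma_{j-1}},\qquad a_0=-4\epsilon,\qquad a_j=a_{j-1}+\log_K|h_j\Gamma_j|.$$

Require $a_1\in[0,\epsilon]$ and, for $2\le j\le k$,

$$a_j\ge0,\qquad|a_j-a_{j-1}|\le1-\epsilon,\qquad a_j+a_{j-1}\le b-19\epsilon. \tag{21}$$

*The rule follows this path.* The last column of $J_j^{-1}$ satisfies

$$|h_j(J_j^{-1})_{ij}|=K^{a_j-a_{i-1}}. \tag{22}$$

Moreover, $J_l^{-1}-(J_{l-1}^{-1}\oplus0)=\Gamma_l^{-1}(J_l^{-1}e_l)(J_l^{-1}e_l)^T$. The $(i,i')$ entry of this difference has modulus

$$|h_l|^{-1}K^{a_l+a_{l-1}-a_{i-1}-a_{i'-1}}\le K^{b-11\epsilon}\ln K.$$

Summing over $l\le j$ gives $\|J_j^{-1}\|\le K^{b-11\epsilon+o(1)}$.

After $x_{k+1},\dots,x_{j+1}$ are deleted, the block of $G'$ on $x_1,\dots,x_j$ is $R=(J_j-Q)^{-1}$. The entries of $Q$ are $\mathrm i\,y(t^i)$ on the diagonal and $\Sigma_{ii'}$ off it. Hence $\|Q\|\le kY_1$, and a Neumann series gives

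$$kY_1\|R\|\le K^{-5\epsilon+o(1)}.$$

Put $m=K^{a_j+4\epsilon}$. The resolvent identity and Eq. (22) show that $|h_jR_{1j}|\ge m/2$, whereas $|h_jR_{ij}|\le2K^{-4\epsilon}m$ for $i>1$. The Schur complement formula also gives, for old sites $v$,

$$G'e_{x_l}=\sum_{i\le j}R_{il}(e_{x_i}-Gt^i),\qquad G'e_v=Ge_v-\sum_{l\le j}(Gt^l)_v\,G'e_{x_l}.$$

Since $\eta\|e_{x_i}-Gt^i\|^2=y(t^i)$, the score of $x_j$ is at least

$$m\sqrt Y\,\big(\tfrac12-2kK^{-\epsilon}\big)\ge\tfrac13K^{4\epsilon}\sqrt Y.$$

By Eq. (20), the score of an old site is at most

$$\sqrt{Y_1}\,\big(1+k^2Y_1\|R\|\big)\le2K^{3\epsilon}\sqrt Y.$$

The sites $x_1,\dots,x_{j-1}$ have score zero. Thus the rule chooses $v_j=x_j$ at every step.

*Probability of the path.* Condition on the hopping amplitudes and reveal the new site energies in order. On our event $|h_{j-1}^2\Gamma_{j-1}|\le K^{1-\epsilon}\ln K$. So $1/\Gamma_j$ has density $1/W$ throughout $[-\sigma W/2,\sigma W/2]$, an interval that contains all the required values. The density of $a_j$ on its allowed range is therefore

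$$\frac{2|h_j|\ln K}W\,K^{a_{j-1}-a_j}.$$

The powers of $K$ multiply to $K^{a_0-a_k}\ge K^{-b}$.

Let $T'$ be the operator whose kernel is twice the indicator of Eq. (21). By rescaling,

$$\|T'\|=(1-\epsilon)\,\mu\Big(\frac{b-19\epsilon}{1-\epsilon}\Big),$$

which exceeds $w$ for small $\epsilon$. Its top eigenfunction is nonnegative, bounded, and positive near $0$ (Appendix A). Hence $\int_0^\epsilon(T'^{\,k-1}1)(a)\,da\ge c\|T'\|^k$.

The average over each path bond contributes $(1-o(1))p\bar h$. The absence of other bonds among the new sites has probability $1-o(1)$. Comparison with Eq. (19) gives

$$1\ge c\,\mathbb P(\mathcal A)\,K^{-b}\Big(\frac{\|T'\|}w-o(1)\Big)^k.$$

Thus $\mathbb P(\mathcal A)\le\exp(-c\ln^2K)$. ∎

## VIII. From the width to the wave functions

We now prove the Theorem. Note that $K^{b_w}\delta=N^{-D+o(1)}$.

*Part (i).* Take $b>b_w$, a small $\epsilon'>0$, and $\eta=K^{70\epsilon'}\delta$. Equation (7) and Proposition 3 give $\rho_i\le1/y\le K^b$ w.o.p. This holds simultaneously for all sites and for a grid of bulk energies with mesh $\eta$. An eigenvector whose energy is within $\eta$ of $E$ obeys

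$$|\psi(i)|^2\le2\eta\,\rho_i(E+i\eta). \tag{23}$$

Choosing $b-b_w$ and $\epsilon'$ small proves (i).

*Part (iii).* Use Proposition 1 with $b$ slightly below $b_w$ and $Y=\max(\eta,K^{-b})$. Use Proposition 3 with $b$ slightly above $b_w$, and recall that $y\ge\eta$. Together these give $y=N^{o(1)}\max(\eta,K^{-b_w})$ in probability. By regularity and the uniform distribution of $V$, we also have $|g|=N^{o(1)}/W$ in probability. Equation (7) proves (iii).

*Part (ii), upper bound.* Divide $[-W/2,W/2]$ into $N$ intervals of length $\delta$. At the center of each, use Eq. (23) with $\eta=\delta$. It bounds the $\ell^1$ norm of every eigenvector in that interval by $\sqrt{2\delta}\sum_i\sqrt{\rho_i}$. For $b<b_w$, Proposition 1 bounds the mean of this quantity by

$$C\,\frac NK\sqrt{\delta K^{-b}}=N^{o(1)}(K^b\delta)^{-1/2}. \tag{24}$$

Take $b$ close to $b_w$. By Markov's inequality, the bound

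$$\sum_i|\psi(i)|\le Z:=N^{D/2+\epsilon} \tag{25}$$

fails in a given interval with probability $o(1)$. Equation (11) gives $\mathbb E\mathcal N_I^2\le2$. So, by Cauchy–Schwarz, the failing intervals contain $o(N)$ eigenvalues on average.

The hopping matrix has mean squared Hilbert–Schmidt norm at most $NK=o(NW^2)$. By the Hoffman–Wielandt inequality, the expected fraction of eigenvalues outside the bulk is at most $4\sigma+o(1)$. Since $\sigma$ is arbitrary, we may restrict attention to bulk eigenvectors that obey (i) and Eq. (25). Their counting function $\nu(a)=\#\{i:|\psi(i)|\ge a\}$ satisfies

$$\nu(a)\le\min(N,Z/a). \tag{26}$$

*Part (ii), lower bound.* By Eq. (25), the sites with $|\psi|<a_*:=1/(2Z)$ carry at most half of the squared norm. Part (i) then gives

$$\nu(a_*)\ge M_*:=\lceil N^{D-\epsilon}/2\rceil.$$

The eigenvalue equation transfers this estimate to smaller amplitudes. The following lemma is proved in Appendix B.

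**Lemma 3.** *Fix $0<\zeta<1$. W.o.p., the following holds for every bulk eigenvector obeying Eq. (25), every integer $M\le NK^{-1-2\zeta}$, and every $s\in[\zeta,1]$. If $\nu(a)\ge M$ and $Ma\ge K^{-\zeta/4}Z$, then*

$$\nu\big(aK^{-s-o(1)}\big)\ge MK^{s-o(1)}.$$

Fix $\zeta<\frac14\min(b_w,1)$, and take $\epsilon$ so small that $N^{3\epsilon}\le K^{\zeta/5}$. Then $M_*\le NK^{-1-3\zeta}$ and $M_*a_*\ge\frac14K^{-\zeta/5}Z$.

Given $0\le\beta\le\log_K(N/M_*)-3\zeta$, write $\beta=s+m$ with $0\le s<1$ and $m$ an integer. Apply Lemma 3 with exponent $s$, omitting this step if $s<\zeta$. Then apply it $m$ times with exponent $1$. The number of steps is bounded, and each changes $Ma$ by a factor $K^{o(1)}$. Before each step, $M\le NK^{-1-3\zeta+o(1)}$. So the hypotheses remain valid, and

$$\nu\big(a_*K^{-\beta-o(1)}\big)\ge M_*K^{\beta-\zeta-o(1)}.$$

By monotonicity of $\nu$,

$$\nu(a)\ge K^{-5\zeta}\min(N,Z/a)\qquad\text{for all }a\le a_*. \tag{27}$$

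Put $a=N^{-\alpha/2}$ in Eqs. (26) and (27). Since $\zeta$ and $\epsilon$ can be arbitrarily small, (ii) follows. ∎

Finally, suppose $w\ge\mu(\ell-1)$. Then Eq. (24) holds for every $b<\ell-1$. The same argument gives $\|\psi\|_1\le N^{o(1)}$ for all but a vanishing fraction of the eigenvectors. For these, $\max_i|\psi(i)|\ge1/\|\psi\|_1\ge N^{-o(1)}$, as stated in Sec. III.

## IX. Discussion

At large connectivity, Ref. [2] finds $\Lambda=2\ln(W_c/W)$ with $W_c\sim K\ln K$. Under Eq. (2) this increment stays bounded, so stopping the recursion at the first loop would give $D=0$. The Theorem gives $D>0$. The stopping rule therefore does not extend to the diluted model.

The quantity that is independent of the graph size, at the level of exponents, is the inverse occupied fraction

$$N^{1-D}=K^{1+b_w+o(1)}. \tag{28}$$

For the RP matrix the corresponding quantity is $W^2/K$ [5–7], again a function of $K$ and $W$ alone. In both cases $D<1$ because $K$ is a power of $N$. At fixed $w<4$, Eq. (4) gives $D\to1$ as $\ell\to\infty$.

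This agrees with the picture of a correlation volume $N_\xi$ and an inverse participation ratio of order $N_\xi/N$. The closest earlier calculation is that of Ref. [11], for unit hopping on regular graphs. In our notation its Eqs. (36)–(39) give the estimate

$$\log_KN_\xi\approx2\pi/x,\qquad\frac{\sin x}x=\frac w4.$$

As $w\to4$, this estimate and our exponent $1+b_w$ have the same leading behavior, $\pi\sqrt{2/3}\,(1-w/4)^{-1/2}$ (Appendix A). They differ away from that limit. For small $w$ the estimate is $2+w/2+O(w^2)$, while the exact exponent in our model is $1+\pi w/4$. Treating a front between cutoffs by a single oscillating mode is familiar from the work of Brunet and Derrida [16]. Here a single hop is comparable to the whole allowed range of $a$, so the full kernel (3) is needed.

Several relations discussed in Ref. [2] hold exactly in this model. The dimension defined by the typical local density of states equals the wave-function dimension. The typical amplitude exponent is $\alpha_0=2-D$, in the sense that $f$ first reaches $1$ there. On $[D,2-D]$ one has $f(\alpha)=f(2-\alpha)+\alpha-1$.

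The proofs use Gaussian hopping, the box distribution of site energies, and finite $\ell$. We make no claim about fixed $K$, unit hopping, or level statistics.

## X. Conclusion

We have found the singularity spectrum of typical eigenstates of the diluted RP model (1), with polynomial connectivity and disorder of order $K\ln K$, whenever their fractal dimension is positive. The spectrum keeps the linear shape of the fully connected model, although the golden rule no longer applies. Its single parameter $D$ is fixed by Eqs. (3) and (4). With overwhelming probability, the same exponent bounds the amplitudes of every bulk eigenstate.

## Appendix A

The kernel (3) is symmetric, nonnegative and compactly supported. It depends continuously on $b$ in Hilbert–Schmidt norm. Hence $\mu(b)=\|T_b\|$ is continuous and $\mu(0)=0$. For $b>0$ there is a top eigenfunction $\phi\ge0$, and the eigenvalue equation makes it bounded and continuous.

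A point $a<b/2$ is coupled by the kernel to a relative neighborhood of itself. So the zero set of $\phi$ in $[0,b/2)$ is both open and closed. It cannot be the whole interval: points $a\ge b/2$ are coupled only to $[0,b/2]$, so $\phi$ would then vanish identically. Thus $\phi>0$ on $[0,b/2)$, and the eigenvalue equation gives $\phi(b/2)>0$.

Increasing $b$ adds a set of positive measure near $(b/2,b/2)$ to the support of the kernel. Using $\phi$ as a trial function shows that $\mu$ increases strictly.

For $b\le1$, the operator acts on $[0,b]$ as $T_b\phi(a)=2\int_0^{b-a}\phi$. Its positive eigenfunction is $\cos(\pi a/2b)$, with eigenvalue $4b/\pi$.

In general, the kernel lies between the restrictions of $2\cdot\mathbf 1\{|a-a'|\le1\}$ to $[0,b/2]$ and to $[0,(b+1)/2]$. This convolution kernel has the symbol $4\sin q/q$. By Widom's theorem on translation kernels [17], its top eigenvalue on an interval of length $L\to\infty$ is $4-2\pi^2/(3L^2)+o(L^{-2})$. Therefore

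$$\mu(b)=4-\frac{8\pi^2}{3b^2}+o(b^{-2}).$$

For $w'>\mu(b)$, put $\varphi=\sum_{j\ge0}(T_b/w')^j1$. The series converges uniformly, because $T_b1\in L^2$ and $T_b$ is bounded from $L^2$ to $L^\infty$. The identity $\varphi=1+T_b\varphi/w'$ gives $\varphi\ge1$ and $T_b\varphi\le w'\varphi$. It also shows that $\varphi$ is Lipschitz, since $T_b\varphi$ is the integral of a bounded function over an interval with Lipschitz endpoints.

## Appendix B

We prove Lemma 3. The block decomposition below is borrowed from the analysis of sparse recovery on expander graphs [18].

For an integer $E$ in the bulk and an integer $\Delta\in[K^\zeta,\sigma W]$, put

$$\mathcal U=\{j:|V_j-E|\le\Delta\},\qquad d=p|\mathcal U|,\qquad\lambda=K^{-\zeta/3}.$$

W.o.p., for all these $E$ and $\Delta$, the number $d$ is of order $K\Delta/W$ and the following statements hold.

1. Each site has at most $(1+\lambda)d$ neighbors in $\mathcal U$. At least $d/2$ of these bonds have $|h_{ij}|\ge\frac12$.
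2. Each set $\mathcal S$ with $p|\mathcal S|\le K^{-\zeta}$ has at least $(1-\lambda)d|\mathcal S|$ distinct neighbors in $\mathcal U$.
3. All amplitudes satisfy $|h_{ij}|\le\ln N$.

The size of $d$ and statement 1 follow from the Chernoff bound, and statement 3 from the Gaussian tail. For statement 2, condition on the site energies. The number of neighbors of $\mathcal S$ in $\mathcal U\setminus\mathcal S$ is binomial, with mean at least $(1-2K^{-\zeta})d|\mathcal S|$. The failure probability is at most $\exp(-c\lambda^2d|\mathcal S|)$. Since $\lambda^2d\ge K^{\zeta/3-o(1)}$, we may sum over the at most $N^{|\mathcal S|}$ sets of each size.

Let $d_{\mathcal S}(j)$ be the number of neighbors of $j$ in $\mathcal S$. Statements 1 and 2 imply

$$\sum_{j\in\mathcal U}\big(d_{\mathcal S}(j)-1\big)_+\le2\lambda d|\mathcal S|. \tag{B1}$$

Let $\psi$ be as in Lemma 3, with energy $E_\psi$, and choose $E$ with $|E-E_\psi|\le1$. Order the sites by decreasing $|\psi|$ and divide them into blocks $\mathcal S_0,\mathcal S_1,\dots$ of size $M$. The last block may be smaller.

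Let $\mathcal T\subset\mathcal U$ consist of the sites that have exactly one neighbor in $\mathcal S_0$, and whose bond to it has $|h_{ij}|\ge\frac12$. Statement 1 and Eq. (B1) give $|\mathcal T|\ge dM/3$. Applying Eq. (B1) to $\mathcal S_0\cup\mathcal S_l$ shows that at most $4\lambda dM$ pairs in $\mathcal S_l\times\mathcal T$ are joined by a bond.

On $\mathcal S_l$ we have $|\psi|\le M^{-1}\sum_{i\in\mathcal S_{l-1}}|\psi(i)|$. Therefore

$$\sum_{j\in\mathcal T}\ \sum_{i\notin\mathcal S_0,\ i\ne j}|t_{ji}\psi(i)|\le4\lambda dZ\ln N=o(dMa).$$

So for at least $dM/4$ sites $j\in\mathcal T$, the inner sum is at most $a/4$. The unique neighbor of $j$ in $\mathcal S_0$ contributes a term of modulus at least $a/2$ to the eigenvalue equation at $j$. It follows that $|V_j-E_\psi|\,|\psi(j)|\ge a/4$, and hence

$$\nu\big(a/(8\Delta)\big)\ge dM/4.$$

Taking $\Delta=\lceil K^s\rceil$ proves the lemma. ∎

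## References

[1] B. L. Altshuler, Y. Gefen, A. Kamenev and L. S. Levitov, Phys. Rev. Lett. **78**, 2803 (1997).

[2] B. L. Altshuler, L. B. Ioffe and V. E. Kravtsov, *Multifractal states in self-consistent theory of localization: analytical solution*, arXiv:1610.00758.

[3] V. E. Kravtsov, B. L. Altshuler and L. B. Ioffe, Ann. Phys. **389**, 148 (2018).

[4] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

[5] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[6] P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019).

[7] L. Benigni, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2822 (2020).

[8] V. Bapst, J. Math. Phys. **55**, 092101 (2014).

[9] A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, preprint (2025).

[10] S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.

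[11] J.-N. Herre, J. F. Karcher, K. S. Tikhonov and A. D. Mirlin, *Ergodicity-to-localization transition on random regular graphs with large connectivity and in many-body quantum dots*, arXiv:2302.06581.

[12] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013).

[13] J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).

[14] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chapter 2.

[16] É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997).

[17] H. Widom, Trans. Amer. Math. Soc. **100**, 252 (1961).

[18] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, *Combining geometry and combinatorics: a unified approach to sparse signal recovery*, Proc. 46th Allerton Conference (2008).
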